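# Compiling to neurons that learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program compiled to linear neurons is meant to be linked against nonlinear networks and then trained. Existing correctness theorems stop before training starts, because the learning dynamics of nonlinear networks are unsolved. We prove a correctness theorem that covers training without solving them. Take any Cajal program with boolean inputs. Link each input, through batch normalization, to a network of arbitrary architecture that reads independent data. Under gradient flow on the square loss, each network follows *exactly* the trajectory it would follow if trained alone on the hidden value of its input. The program only sets the speed. Cajal's soft branching is the only behavior-preserving implementation with this property.

We then show that, after a choice of signs at link time, every program drives its networks along their entire supervised trajectories, and we determine how long this takes. Monotone programs need no choice of signs, and on fair bits they learn from samples with polynomial overhead. For one family of them, networks that are not directly programmed need exponential resources.

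## 1 Introduction

When does a correct compiler produce neurons that learn? Consider a task of Velez-Ginorio, Amin, Kording and Zdancewic [1]. Given two images of digits:

▷ If the digits have the same parity, return true.

▷ Otherwise, return false.

In their linear language Cajal, we can write the discrete part of this task as a program.

$$x:\mathbb 2,\ y:\mathbb 2\ \vdash\ \mathsf{if}\ x\ \mathsf{then}\ (\mathsf{if}\ y\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{ff})\ \mathsf{else}\ (\mathsf{if}\ y\ \mathsf{then}\ \mathsf{ff}\ \mathsf{else}\ \mathsf{tt}):\mathbb 2$$

The compiler turns it into linear neurons, and two nonlinear networks supply $x$ and $y$. There are two ways to train these networks. *Supervised* training tells each network the parity of its own digit. *End-to-end* training sees only the final answer and sends gradients back through the compiled program. The programmer has data for the second, and hopes for the outcome of the first.

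The correctness theorem in [1] does not justify this hope. It covers inputs that are compiled booleans, and a network in training does not produce those. The authors propose that the real standard of correctness is whether the linked network learns. They also argue that theorems of this kind are limited by our inability to predict how nonlinear networks train, so they test the standard by experiment.

We get around that limit. An ordinary compiler is proved correct without anyone predicting what its source programs do: one shows that the target simulates the source. The same approach works here, with supervised training as the source.

> *Training through a compiled program is supervised training of its parts, each on its own clock.*

Our contributions are:

▷ We prove this statement exactly, for every program and every architecture. We also prove that no other implementation of the program satisfies it (Section 4.1).

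▷ We show that clocks can run backwards forever. We give a linker that prevents this for every program, and we determine the resulting training time up to constants. Monotone programs need no such linker (Section 4.2).

▷ We transfer these results to minibatch gradient descent. We then separate direct programming exponentially from the indirect and type-preserving baselines of [1] (Section 5).

The results assume that the networks read independent inputs, that their outputs are normalized, and that the loss is the square loss. The task above fits this setting, although the experiment in [1] uses unnormalized outputs and cross entropy. Section 7 returns to these assumptions.

## 2 Nonlinear neurons

We call the free boolean variables $x_1,\dots,x_n$ of a program its *holes*. Behind hole $i$ is a random pair $(X_i,b_i)$, consisting of an observed input and a hidden bit $b_i\in\{0,1\}$. The $n$ pairs are independent and otherwise arbitrary. We assume the frequency $p_i=\Pr[b_i=1]\in(0,1)$ is known, and call the bit *fair* if $p_i=\frac12$. Put

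$$\sigma_i=\sqrt{p_i(1-p_i)},\qquad z_i=(b_i-p_i)/\sigma_i .$$

A *module* for hole $i$ is a real function $u_i=u_i(\theta_i;X_i)$, with weights $\theta_i$ in a Euclidean space, such that

$$\mathbb E\,u_i=0\quad\text{and}\quad\mathbb E\,u_i^2=1\quad\text{for every }\theta_i.$$

We require its *correlation* $\rho_i(\theta_i)=\mathbb E[u_iz_i]\in[-1,1]$ to have a locally Lipschitz gradient.

Batch normalization [3] turns a network $N$ into a module. Let $m$ and $v$ be the empirical mean and variance of $N$ on an i.i.d. batch $X^1,\dots,X^B$, where $X^1$ is the current example. Fix $\nu>0$, draw an independent uniform sign $\xi$, and output

$$u=\frac{N(X^1)-m+\sqrt\nu\,\xi}{\sqrt{v+\nu}}.$$

We count $\xi$ and the rest of the batch as part of the input. Because the batch is exchangeable, $\mathbb Eu=0$ and $\mathbb Eu^2=\mathbb E\frac{v+\nu}{v+\nu}=1$ exactly. So every network with smooth activations and bounded inputs gives a module, whatever its depth or width.

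The supervised loss of a module is $\frac12\mathbb E(u_i-z_i)^2=1-\rho_i$. Its *supervised trajectory* is the gradient flow of this loss from the initial weights:

$$\frac{d}{ds}\theta_i^{\mathrm{sup}}(s)=\nabla\rho_i\big(\theta_i^{\mathrm{sup}}(s)\big).$$

This trajectory exists for all $s\in\mathbb R$, including negative $s$ (Appendix A.2). The *learning curve* $r_i(s)=\rho_i(\theta_i^{\mathrm{sup}}(s))$ is nondecreasing. We will never need a formula for either.

## 3 Compiled programs

Cajal is a linear lambda calculus with booleans. Each type $\tau$ compiles to a Euclidean space $[\![\tau]\!]$. The values $\mathsf{tt}$ and $\mathsf{ff}$ compile to $(1,0)$ and $(0,1)$. A conditional whose test compiles to $(\alpha_1,\alpha_2)$ returns $\alpha_1$ times its first branch plus $\alpha_2$ times its second. This is *soft branching*.

Fix a program $x_1:\mathbb 2,\dots,x_n:\mathbb 2\vdash e:\tau$. It may use higher-order functions, and $\tau$ may be any type. We need two facts from [1, Lemmas B.3, B.9 and B.12]:

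▷ The compiled program is linear in each variable separately.

▷ On compiled booleans, it returns the compiled value of the program. We write $f(b)\in[\![\tau]\!]$ for this vector, reading $b_i=1$ as $\mathsf{tt}$.

To link a module, we bind $x_i$ to the vector $(p_i+\sigma_iu_i,\ 1-p_i-\sigma_iu_i)$. Its entries may be negative, which linear neurons allow. Let $F(u)$ be the resulting output. By the two facts, $F$ is affine in each $u_i$ and $F(z)=f(b)$. Writing $u_S=\prod_{i\in S}u_i$, and likewise for other vectors, we have

$$F(u)=\sum_{S\subseteq[n]}\hat f(S)\,u_S$$

for unique vectors $\hat f(S)$. Define

$$w(S)=\|\hat f(S)\|^2,\qquad \Phi(\rho)=\sum_Sw(S)\,\rho_S .$$

The polynomial $\Phi$ is the *noise stability* of $f$ [4]. With fair bits, the program in the introduction has $\Phi=\frac12(1+\rho_1\rho_2)$. Conjunction and disjunction both have $\Phi=\frac12+\frac18(1+\rho_1)(1+\rho_2)$.

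The *support* of the program is $\mathcal S=\{S\ne\emptyset:w(S)>0\}$. A hole is *relevant* if it belongs to a set in $\mathcal S$, or equivalently if $f$ depends on it.

## 4 Training

End-to-end training is gradient flow, in all weights at once, on

$$L(\theta)=\tfrac12\,\mathbb E\,\|F(u)-f(b)\|^2 .$$

The bits enter only through the label $f(b)$. We write $\rho_i(t)$ for $\rho_i(\theta_i(t))$.

### 4.1 Preserving

> **Theorem 1 (Compiler preserves learning trajectories).** For every program, all modules and all initial weights, end-to-end training satisfies
> $$\theta_i(t)=\theta_i^{\mathrm{sup}}\big(s_i(t)\big)\qquad\text{for all }i\text{ and }t\ge0.$$
> The *clocks* $s_i$ are the solution of
> $$\dot s_i=\partial_i\Phi\big(r_1(s_1),\dots,r_n(s_n)\big),\qquad s_i(0)=0.$$

*Outline of Proof.* The next lemma shows that the end-to-end gradient of each module is a scalar multiple of its supervised gradient. Uniqueness for differential equations does the rest. Details are in Appendices A.1 and A.2.

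> **Lemma 1 (Linked loss depends only on correlations).** If $H(u)=\sum_S\hat H(S)u_S$, then
> $$\tfrac12\mathbb E\|H(u)-f(b)\|^2=\tfrac12\sum_S\|\hat H(S)\|^2-\sum_S\langle\hat H(S),\hat f(S)\rangle\,\rho_S+\tfrac12\Phi(\mathbf 1).$$
> In particular, $L=\Phi(\mathbf 1)-\Phi(\rho)$.

Theorem 1 is compositional. The program contributes one polynomial, and each module contributes one curve. Together they determine the entire loss curve of the linked network through $n$ scalar equations, however many weights there are.

The lemma also separates the roles of types and behavior. The type-preserving model of [1] replaces $F$ by a random, trainable multilinear map $H$. Under our link its modules still stay on their supervised trajectories, by the same proof. But the coefficients $\langle\hat H(S),\hat f(S)\rangle$ that drive its clocks have arbitrary signs. Preserving behavior makes every coefficient a square.

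There are many other ways to make a program differentiable, such as sigmoid gates or fuzzy connectives. Unless they compute $F$, none of them has this guarantee.

> **Theorem 2 (Only soft branching preserves learning trajectories).** Let $H:\mathbb R^n\to[\![\tau]\!]$ be twice continuously differentiable, with $H(z)=f(b)$ for all $b$. Suppose gradient flow on $\frac12\mathbb E\|H(u)-f(b)\|^2$ keeps each module on its supervised trajectory, for all finitely supported inputs, all modules and all initial weights. Then $H=F$ everywhere.

*Outline of Proof.* The hypothesis forces the loss to depend only on correlations. We compare two families of modules with correlation $t$, and obtain an identity between polynomials in $t$. At $t=1$ it reads $\mathbb E\|H-F\|^2=0$. Details are in Appendix A.3.

### 4.2 Converging

We call training *complete* if the clock of every relevant hole increases to infinity. Each such module then traverses its whole supervised trajectory. If its supervised weights converge, its end-to-end weights converge to the same point. If every learning curve tends to $1$, the linked loss tends to $0$.

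#### 4.2.1 An incorrect approach

We might simply link the modules and train. Consider the program that tests whether exactly one of three fair bits is true. It has

$$32\,\Phi=17+\rho_1+\rho_2+\rho_3+\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3+9\rho_1\rho_2\rho_3 .$$

On the box where $\rho_1,\rho_2\le-\frac12$ and $\rho_3\ge\frac12$, checking the corners shows that $\partial_1\Phi,\partial_2\Phi<0<\partial_3\Phi$. Since

$$\dot\rho_i=\|\nabla\rho_i\|^2\,\partial_i\Phi,\tag{1}$$

training never leaves this box. There $\Phi\le\Phi(-1,-1,1)=\frac34$. Two clocks run backwards forever, and the loss stays at least $\frac14$, however good the networks are.

#### 4.2.2 A correct approach

The trap disappears if we negate the first two modules. The linker cannot see which modules are negatively correlated, because the bits are hidden. But the labels reveal enough. *Sign linking* has three steps:

▷ Choose $S_1,\dots,S_r\in\mathcal S$ whose indicator vectors are a basis for the span of $\mathcal S$ in $\mathbb F_2^n$. Note that $r\le n$.

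▷ At the initial weights, measure $a_j=\mathbb E\big[u_{S_j}\langle f(b),\hat f(S_j)\rangle\big]$ for each $j$.

▷ By Gaussian elimination, find $c\in\{\pm1\}^n$ with $c_{S_j}=\operatorname{sign}a_j$ for all $j$. Link $c_iu_i$ in place of $u_i$.

This uses only end-to-end labels. It adds no weights, and changes neither the compiled program nor the loss.

> **Theorem 3 (Every program learns).** For every program and all modules:
>
> (a) If $\rho_i(0)>0$ for all $i$, then $\dot s_i(t)\ge\partial_i\Phi(\rho(0))$ for all $i$ and $t$, and training is complete.
>
> (b) Suppose only that $\rho_i(0)\ne0$ for all $i$, and let $o_i=\operatorname{sign}\rho_i(0)$. At all weights, the sign-linked network computes the same function as the network with modules $o_iu_i$. So its training is complete for those modules.

*Outline of Proof.* For (a), $\Phi$ has nonnegative coefficients. For (b), the signs $c$ and $o$ have the same product on every set in $\mathcal S$. Details are in Appendix A.4.

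In (b), each relevant network is trained toward its bit or the negation of its bit, whichever it initially leans toward. The linker makes the program read these outputs consistently.

#### 4.2.3 Timing

An untrained module usually has a small correlation, so some clocks start slowly. The delay is governed by the *leap* of Abbe, Boix-Adserà and Misiakiewicz [5]. This is the least $\ell$ for which some sequence of sets in $\mathcal S$ covers the relevant holes while adding at most $\ell$ new holes at a time. Conjunction has leap $1$. The parity of $n$ fair bits has leap $n$.

> **Theorem 4 (Leap determines training time).** Fix a program with leap $\ell$ whose holes are all relevant, and constants $\eta\in(0,1)$ and $C\ge1$. Suppose $\alpha\le\rho_i(0)\le C\alpha$ for all $i$. Suppose also that $1/C\le r_i'(s)\le C$ whenever $s\ge0$ and $r_i(s)<1-\eta$. As $\alpha\to0^+$, the first time at which all correlations reach $1-\eta$ is
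> $$\Theta(1)\ \text{ if }\ell=1,\qquad\Theta(\log(1/\alpha))\ \text{ if }\ell=2,\qquad\Theta(\alpha^{2-\ell})\ \text{ if }\ell\ge3.$$
> The constants depend only on $\Phi$, $\eta$ and $C$.

*Outline of Proof.* Both bounds compare a correlation with a solution of $\dot x=x^{\ell-1}$. Details are in Appendix A.5.

#### 4.2.4 Monotone programs

We call a program of type $\mathbb 2$ *monotone* if, for each hole, its output is either nondecreasing or nonincreasing in that hole. Examples include thresholds, graph reachability, and all circuits of conjunctions and disjunctions. The *influence* $I_i$ is the probability that flipping $b_i$ changes the output.

> **Theorem 5 (Monotone programs learn without sign linking).** Let the program be monotone.
>
> (a) Training is complete whenever $\rho_i(0)>-\frac{\min(p_i,1-p_i)}{\max(p_i,1-p_i)}$ for all $i$. For fair bits, this excludes only modules with correlation exactly $-1$.
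>
> (b) For fair bits, $\frac12I_i^3\le\partial_i\Phi\le\frac12I_i$ throughout $[-\frac13,1]^n$.

*Outline of Proof.* The speed of clock $i$ is proportional to the probability that hole $i$ decides the output on both of two correlated assignments. Reverse hypercontractivity bounds this probability from below. Details are in Appendix A.6.

So a clock is slow only when its hole hardly matters. The size and depth of the program do not appear in the bound.

## 5 Learning from samples

We now replace gradient flow by finitely many inexact steps. In this section programs have type $\mathbb 2$.

### 5.1 Sampling

A *$\lambda$-accurate run* on a loss $\mathcal L$ is a sequence

$$\theta^{k+1}=\theta^k-h_k\big(\nabla\mathcal L(\theta^k)+\zeta_k\big),\qquad\|\zeta_k\|\le\lambda .$$

A module is *$(T,h,\lambda,\eta)$-trainable* if supervised training succeeds despite such errors. That is, every $\lambda$-accurate run on $1-\rho_i$ from the initial weights, with step sizes in $(0,h]$ summing to at least $T$, visits weights with $\rho_i\ge1-\eta$.

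We make the usual smoothness assumptions: $\nabla\rho_i$ is $\beta$-Lipschitz, $\mathbb E\|\nabla u_i\|^2\le G^2$, and derivatives pass under expectations. As a stochastic gradient we use $-\nabla_\theta\langle F(u),f(b)\rangle$. This omits the term $\frac12\|F(u)\|^2$ of the square loss, whose expectation is constant.

> **Theorem 6 (Compiler preserves learning from samples).** Let every module be $(T,h,\lambda,\eta)$-trainable, with $h\le\min(1,1/\beta)$. Let $\mu,\gamma>0$ and $J\subseteq[n]$. Suppose that on $\prod_i[\rho_i(0)-\mu,1]$ we have $\partial_i\Phi\ge0$ for all $i$, and $\partial_i\Phi\ge\gamma$ for $i\in J$. Put
> $$K=\Big\lceil\frac{T}{h\gamma}\Big\rceil,\qquad\lambda'=\min\Big\{\gamma\lambda,\ G,\ \frac{\mu}{2GKh}\Big\}.$$
> Then every $\lambda'$-accurate run on $L$, with $K$ steps of size $h$, ends with $\rho_i\ge1-\eta-\mu$ for all $i\in J$. Fresh minibatches of $\lceil nKG^2/(\delta\lambda'^2)\rceil$ examples give such a run with probability at least $1-\delta$.

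*Outline of Proof.* Seen from one module, the end-to-end run is a supervised run with shorter steps. Details are in Appendix A.7.

The theorem applies to every program once all correlations are at least some $\alpha>0$, as sign linking arranges. Take $\mu\le\alpha/2$, let $J$ be the relevant holes, and put $\gamma=\min_{i\in J}\partial_i\Phi(\frac\alpha2\mathbf 1)$. For monotone programs we get one bound for all programs at once.

> **Corollary 1 (Monotone programs learn with polynomial overhead).** Let the program be monotone and the bits fair. Let the modules be trainable as in Theorem 6, with $\rho_i(0)\ge-\frac14$. For $0<\varepsilon\le\frac1{12}$, minibatch gradient descent reaches
> $$L\le\tfrac12\eta\sqrt n+2\varepsilon$$
> with probability at least $1-\delta$. The numbers of steps and examples are bounded by a fixed polynomial in $n,1/\varepsilon,1/\delta,T,1/h,1/\lambda$ and $G$, independent of the program.

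### 5.2 Comparing

The experiments in [1] compare direct programming with a fully connected network and with a type-preserving model. With i.i.d. initialization, both baselines treat their $n$ inputs symmetrically.

Formally, a network $N_\theta$ with values in $\mathbb R^2$ is *symmetric* if each permutation $\pi$ has an orthogonal map $Q_\pi$ on weights that preserves the law of the initial weights and satisfies

$$N_{Q_\pi\theta}(X_1,\dots,X_n)=N_\theta(X_{\pi(1)},\dots,X_{\pi(n)}).$$

For $n$ divisible by $4$, let $e_n$ return the majority of its inputs, breaking ties by the parity of the first $n/2$ inputs. Let the pairs $(X_i,b_i)$ be identically distributed, with fair bits. Fix any $K$ step sizes. We say that initial weights *succeed* if every $\lambda$-accurate run from them on $\frac12\mathbb E\|N_\theta-f(b)\|^2$ keeps $\mathbb E\|\nabla_\theta N_\theta\|^2\le G^2$ and visits a loss of at most $1/(23\sqrt n)$.

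> **Theorem 7 (Direct programming can be exponentially faster).**
>
> (a) The program $e_n$ is monotone. It can be written in Cajal with size $O(n^2\log n)$, using types of dimension $O(n^2)$.
>
> (b) If a symmetric network succeeds on $e_n$ with probability at least $\frac12$, then
> $$(K+1)\Big(\frac{G^2}{\lambda^2}+2\sqrt n\Big)\ge\frac{2^n}{3\sqrt n}.$$

*Outline of Proof.* A symmetric network must do equally well whichever $n/2$ inputs break ties. Each gradient carries information about only a few of these choices. Details are in Appendix A.9.

The directly programmed network reaches the same loss with $K$ and $1/\lambda'$ polynomial in $n$. This holds whenever the modules satisfy Corollary 1 with $\eta=1/(23n)$ and polynomial parameters, by taking $\varepsilon=1/(92\sqrt n)$. Appendix A.8 gives such modules. Both sides of the separation concern training that tolerates small gradient errors. The lower bound does not address algorithms that exploit exact arithmetic on individual examples.

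## 6 Related Work

### 6.1 Compiler correctness

Cajal, its multilinearity lemma, and the view that learning is part of correctness all come from [1]. That view builds on Patterson and Ahmed's account of linking [7]. A sequel [2] adds iteration. It also observes that linked vectors of large norm destabilize training, and suggests bounding them. Sheneman [8] shows that a compiler to differentiable modules preserves gradients. These theorems concern the network at fixed weights. We know of no earlier correctness theorem that determines the training of arbitrary linked networks.

### 6.2 Neurosymbolic programming

On probability vectors, soft branching agrees with the weighted model counting of DeepProbLog [9]. Theory for such systems studies when risk minimization recovers the hidden concepts [10, 11], which unintended solutions are optimal [12], the shape of the set of minima [13], and convergence to stationary points [14]. Our results say where gradient descent goes and how long it takes. For a disjunction of independent instances, Blum and Kalai [15] reduce learning to supervised learning with label noise. Their reduction builds a new algorithm, while Theorem 1 describes end-to-end training itself.

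### 6.3 Learning dynamics

The closest work is by Bietti, Bruna and Pillaud-Vivien [16]. For linear features of Gaussian inputs, they write the loss in terms of correlations. They prove convergence when the outer function is learned on a faster timescale, and show that a known, fixed outer function can trap gradient flow. Lemma 1 and Section 4.2.1 are counterparts of their loss formula and their traps. Similar reductions appear for single-index models [17], and for perceptrons feeding a fixed boolean function [18].

In those settings each hidden unit depends on one linear projection of the input. Here the modules and their input distributions are arbitrary, and sign linking removes the traps while keeping the outer function fixed. The exponents in Theorem 4 follow the pattern found in [5, 16, 17].

### 6.4 Boolean functions

The orthogonality behind Lemma 1 is standard for multilinear polynomials in independent normalized variables [4, 19]. Shalev-Shwartz, Shamir and Shammah [20] show that end-to-end gradients can be exponentially uninformative on a parity of images. So some dependence on the program, as in Theorem 4, is to be expected. The proof of Theorem 7 combines their style of argument with the use of symmetry in [21] and the known device of hiding a parity in the middle layer of a monotone function [22].

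## 7 Discussion

Linearity was introduced in Cajal so that programs could be written as matrices. Theorems 1 and 2 give it a second purpose. Among implementations that preserve what a program does, it singles out the one that also preserves how its parts learn.

Several limits remain. Independence excludes the first experiment of [1], where the condition and both branches read the same image. We do not treat cross entropy or momentum. Our bounds count steps and examples, and not the cost of evaluating a compiled program, which can be exponential. Sign linking can also be expensive. Its basis may have to be found from the truth table, and the numbers $a_j$ can be small enough to need many examples.

The main open case is holes with more than two possible values. A hole of higher type that takes two values is already covered, since a conditional on a boolean hole can select between them. In particular, a Church-encoded program linked this way has the same $F$ as the original and trains identically. For richer holes, Theorem 1 cannot hold as stated. The program $g:\mathbb 2\multimap\mathbb 2\vdash g\,\mathsf{tt}:\mathbb 2$ need not reveal anything about $g\,\mathsf{ff}$. Correlations become matrices in that setting, and we do not know what should replace the clocks.

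## A Proofs

### A.1 Lemma 1 (Linked loss depends only on correlations)

*Proof.* The pairs $(u_i,z_i)$ are independent, so the expectations of $u_Su_{S'}$, $z_Sz_{S'}$ and $u_Sz_{S'}$ factor over holes. If $S\ne S'$, a hole lying in just one of the two sets contributes a factor $0$. If $S=S'$, the three expectations are $1$, $1$ and $\rho_S$. Now substitute $f(b)=\sum_S\hat f(S)z_S$ and expand the square. ∎

The same calculation gives $\mathbb E\|F(u)\|^2=\Phi(\mathbf 1)$ and $\mathbb E\|\partial_iF(u)\|^2=\sum_{S\ni i}w(S)$, which we use below.

### A.2 Theorem 1 (Compiler preserves learning trajectories)

*Proof.* Let $g$ be a bounded function with locally Lipschitz gradient. Along its gradient flow, the integral of $\|\dot\theta\|^2$ is at most $\sup g-\inf g$. By Cauchy–Schwarz, the weights stay bounded on bounded time intervals. So the flow exists for all real times. This applies to each $\rho_i$, and by Lemma 1 it applies to $L$.

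Let $\theta(t)$ be the end-to-end flow. Put $v_i(t)=\partial_i\Phi(\rho(t))$ and $s_i(t)=\int_0^tv_i$. By Lemma 1 and the chain rule, $\theta_i(t)$ solves

$$\dot x=v_i(t)\,\nabla\rho_i(x),\qquad x(0)=\theta_i(0).$$

This also proves (1). The function $\theta_i^{\mathrm{sup}}(s_i(t))$ solves the same problem. The right side is continuous in $t$ and locally Lipschitz in $x$, so the two solutions agree.

Hence $\rho_i(t)=r_i(s_i(t))$, and $\dot s_i=v_i$ is the stated clock equation. Its solution is unique because each $r_i$ is continuously differentiable. ∎

### A.3 Theorem 2 (Only soft branching preserves learning trajectories)

*Proof.* Write $L_H$ for the loss. All random variables here take finitely many values.

▷ **Show** that $L_H$ depends only on correlations.

Fix the outputs at all holes but $i$. Let $u$ and $u'$ be two outputs for hole $i$, each with mean $0$, variance $1$ and correlation $t$. Couple them to be conditionally independent given $b_i$, and take $X_i=(b_i,u,u')$. Write $u=tz_i+\xi$ and $u'=tz_i+\xi'$.

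Both $\xi$ and $\xi'$ are orthogonal to $1$ and $z_i$, which span the functions of $b_i$. So both have conditional mean $0$ given $b_i$, and therefore $\mathbb E[\xi\xi']=0$. Both have variance $1-t^2$. It follows that

$$u_\theta=tz_i+\xi\cos\theta+\xi'\sin\theta$$

is a module with one weight and constant correlation. From any initial weight, its supervised trajectory is a single point. By hypothesis, then, $dL_H/d\theta=0$ everywhere. Comparing $\theta=0$ with $\theta=\pi/2$ shows that $u$ and $u'$ give the same loss. Replacing one hole at a time proves the claim.

▷ **Show** that $H=F$.

Let $m_1,\dots,m_n$ be finitely supported laws on $\mathbb R$ with mean $0$ and variance $1$. For small $t\ge0$, define independent pairs by

$$\Pr[u_i=x,\ z_i=y]=m_i(x)\,\Pr[z_i=y]\,(1+txy).$$

This is a probability law with the right marginals. It has $\mathbb E[z_i\mid u_i]=tu_i$, and so has correlation $t$. Thus $\mathbb E[f(b)\mid u]=F(tu)$, and

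$$L_H=\tfrac12\mathbb E\|H(u)\|^2-\mathbb E\langle H(u),F(tu)\rangle+\tfrac12\Phi(\mathbf 1),\tag{2}$$

with $u$ drawn from $m_1\times\dots\times m_n$.

If each $m_i$ is the law of $z_i$, then $H=F$ on the support, and $L_H=\Phi(\mathbf 1)-\Phi(t\mathbf 1)$ by Lemma 1. By the first part, (2) has this value for every choice of the $m_i$ and all small $t$. Both expressions are polynomials in $t$, so they also agree at $t=1$. Since $\Phi(\mathbf 1)=\mathbb E\|F(u)\|^2$, this says

$$\tfrac12\mathbb E\|H(u)-F(u)\|^2=0 .$$

Every $x\ne0$ lies in the support of an admissible law: give $x$ mass $1/(1+x^2)$, and give $-1/x$ the rest. So $H=F$ wherever no coordinate is zero, and everywhere by continuity. ∎

### A.4 Theorem 3 (Every program learns)

*Proof.* Consider each part.

▷ **Part (a).** On the nonnegative orthant, each $\partial_i\Phi$ is nonnegative and nondecreasing in every coordinate. By (1), no correlation decreases while all are positive. So $\rho(t)\ge\rho(0)$ coordinatewise for all $t$, and $\dot s_i\ge\partial_i\Phi(\rho(0))$. If $i\in S\in\mathcal S$, this is at least $w(S)\rho_{S\setminus\{i\}}(0)>0$.

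▷ **Part (b).** By A.1, $a_j=w(S_j)\rho_{S_j}(0)$, so $\operatorname{sign}a_j=o_{S_j}$. The linker's system therefore has a solution, namely $o$. Any solution $c$ has $c_{S_j}=o_{S_j}$ for all $j$.

Each $S\in\mathcal S$ is a symmetric difference of some of the $S_j$. Products of signs are multiplicative under symmetric difference, so $c_S=o_S$. Hence

$$F(c_1u_1,\dots,c_nu_n)=\sum_S\hat f(S)\,c_Su_S=F(o_1u_1,\dots,o_nu_n).$$

The two networks have the same loss at all weights, and so the same gradient flow. The modules $o_iu_i$ start with positive correlations, so (a) applies. ∎

### A.5 Theorem 4 (Leap determines training time)

*Proof.* By A.4, all clocks and correlations are nondecreasing. Also $\dot\rho_i=r_i'(s_i)\,\partial_i\Phi(\rho)$. A minimum or maximum of several correlations is locally Lipschitz in $t$. Almost everywhere, its derivative is that of a correlation attaining it.

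▷ **Upper bound.** Take a sequence in $\mathcal S$ witnessing leap $\ell$. We may assume each set adds a new hole, so there are at most $n$ sets. Suppose the holes in all sets before $S$ have reached $1-\eta$. Let $m(t)\ge\alpha$ be the least correlation among the new holes of $S$. While $m<1-\eta$,

$$\dot m\ge C^{-1}w(S)(1-\eta)^n\,m^{\ell-1}$$

almost everywhere. So the new holes reach $1-\eta$ after a further time $O\big(\int_\alpha^1x^{1-\ell}dx\big)$. Sum over the sequence.

▷ **Lower bound.** Start from $A=\emptyset$. While some $S\in\mathcal S$ has between $1$ and $\ell-1$ holes outside $A$, add them to $A$. By minimality of $\ell$, the final $A$ is not $[n]$. Every $S\in\mathcal S$ not contained in $A$ has at least $\ell$ holes outside $A$.

Let $M(t)$ be the largest correlation outside $A$. For $i\notin A$ we have $\partial_i\Phi\le\Phi(\mathbf 1)M^{\ell-1}$. So $\dot M\le C\Phi(\mathbf 1)M^{\ell-1}$ almost everywhere while $M<1-\eta$. Reaching $1-\eta$ therefore takes time $\Omega\big(\int_{C\alpha}^{1-\eta}x^{1-\ell}dx\big)$.

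Both integrals have the stated order. ∎

### A.6 Theorem 5 (Monotone programs learn without sign linking)

We use the following case of Borell's reverse hypercontractive inequality, in the two-function form of [6]. Let $x$ be uniform on $\{0,1\}^m$. Let $y$ agree with $x$ independently in each coordinate with probability $\frac23$. If $A$ and $B$ have densities $\alpha_A$ and $\alpha_B$, then

$$\Pr[x\in A,\ y\in B]\ge(\alpha_A\alpha_B)^{3/2}.\tag{3}$$

*Proof.* Put $\kappa_j=\min(p_j,1-p_j)/\max(p_j,1-p_j)$, and suppose $\rho_j\in[-\kappa_j,1]$ for all $j$. Given $b$, draw $b'$ with independent coordinates and

$$\Pr[b_j'=1\mid b]=p_j+\rho_j(b_j-p_j).$$

The range of $\rho_j$ makes this a probability. The normalized bits satisfy $\mathbb E[z_j'\mid b]=\rho_jz_j$. As in A.1, it follows that

$$\partial_i\Phi(\rho)=\mathbb E\langle\partial_iF(z),\partial_iF(z')\rangle .$$

Let $P_i$ be the set of assignments at which flipping bit $i$ changes the output. The two values of $z_i$ differ by $1/\sigma_i$. So $\partial_iF(z)$ is $0$ off $P_i$, and is $\pm\sigma_i(1,-1)$ on $P_i$. By monotonicity the sign is the same throughout $P_i$. Therefore

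$$\partial_i\Phi(\rho)=2\sigma_i^2\,\Pr[b\in P_i,\ b'\in P_i]\ge0.\tag{4}$$

▷ **Part (a).** By (1) and (4), no correlation decreases while $\rho_j>-\kappa_j$ for all $j$. So this condition holds forever. If $i$ is relevant, pick $b^*\in P_i$. Then (4) is at least $2\sigma_i^2\Pr[b=b'=b^*]$. This probability is a product of positive, nondecreasing functions of the $\rho_j$. So the speed of clock $i$ is bounded below by a positive constant.

▷ **Part (b).** Here $2\sigma_i^2=\frac12$ and $\Pr[b\in P_i]=I_i$, which gives the upper bound.

Since $\partial_i\Phi$ is affine in each coordinate, it suffices to prove the lower bound when every $\rho_j\in\{-\frac13,1\}$. The assignments $b$ and $b'$ agree on the coordinates with $\rho_j=1$. Condition on those coordinates. Let $A$ be the resulting section of $P_i$, with density $\alpha_A$.

On each remaining coordinate, the negation of $b'$ agrees with $b$ with probability $\frac23$. Apply (3) to $A$ and its coordinatewise negation. The conditional probability in (4) is then at least $\alpha_A^3$. Finally, $\mathbb E\,\alpha_A^3\ge(\mathbb E\,\alpha_A)^3=I_i^3$ by Jensen's inequality. ∎

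### A.7 Theorem 6 (Compiler preserves learning from samples)

*Proof.* At type $\mathbb 2$ we have $\|f(b)\|=1$. So $\Phi(\mathbf 1)=1$, and $|\partial_i\Phi|\le1$ on $[-1,1]^n$. By Lemma 1, a step changes $\theta_i$ by $h(vg-\zeta)$, where $v=\partial_i\Phi(\rho)$, $g=\nabla\rho_i$ and $\|\zeta\|\le\lambda'$. By Cauchy–Schwarz, $\|g\|\le G$.

▷ **Show** that no correlation drops by more than $\mu$.

While $\rho$ is in the box, $0\le v\le1$. By smoothness and $\beta h\le1$, the step changes $\rho_i$ by at least

$$h\langle g,vg-\zeta\rangle-\tfrac h2\|vg-\zeta\|^2\ \ge\ h(v-v^2)\|g\|^2-hG\lambda'-h\lambda'^2\ \ge\ -2hG\lambda'\ \ge\ -\mu/K .$$

By induction, $\rho$ stays in the box for all $K$ steps. Between any two times, each $\rho_i$ drops by at most $\mu$.

▷ **Show** that each $i\in J$ reaches $1-\eta$.

Write the step as $hv\,(g-\zeta/v)$. Since $v\ge\gamma$, this is a supervised step of size $hv\in[h\gamma,h]$, with error at most $\lambda'/\gamma\le\lambda$. The sizes sum to at least $T$. By trainability, some iterate has $\rho_i\ge1-\eta$. The last iterate then has $\rho_i\ge1-\eta-\mu$.

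▷ **Show** that minibatches are accurate.

Block $i$ of the stochastic gradient is $-\langle\partial_iF(u),f(b)\rangle\nabla u_i$. We have $\mathbb E\nabla u_i=0$ and $\mathbb E[z_i\nabla u_i]=\nabla\rho_i$. Factoring as in A.1 shows that the block has mean $-\partial_i\Phi\,\nabla\rho_i=\nabla_{\theta_i}L$.

The vector $\partial_iF(u)$ is independent of $X_i$. So the block has second moment at most $\mathbb E\|\partial_iF(u)\|^2\,\mathbb E\|\nabla u_i\|^2\le G^2$. Given the past, Chebyshev's inequality shows that an average of $m$ fresh examples errs by more than $\lambda'$ with probability at most $nG^2/(m\lambda'^2)$. For the stated batch size this is at most $\delta/K$. Take a union bound over the steps. ∎

### A.8 Corollary 1 (Monotone programs learn with polynomial overhead)

*Proof.* Take $\mu=\varepsilon/n$, $\gamma=\frac12(\varepsilon/n)^3$ and $J=\{i:I_i\ge\varepsilon/n\}$. The box lies in $[-\frac13,1]^n$, so Theorem 5(b) supplies the hypotheses of Theorem 6. The quantities $K$, $1/\lambda'$ and the batch size are polynomial as claimed.

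By (4), $w(\{i\})=\partial_i\Phi(0)=\frac12I_i^2$. Also $w(\emptyset)\ge\frac12$, because the two entries of $\hat f(\emptyset)$ sum to $1$. Since $\Phi(\mathbf 1)=1$, we get $\sum_iI_i^2\le1$, and hence $\sum_iI_i\le\sqrt n$. Integrating the upper bound of Theorem 5(b) from the final $\rho$ to $\mathbf 1$ gives

$$L\le\sum_i\tfrac12I_i(1-\rho_i)\le\tfrac12\sqrt n\,(\eta+\varepsilon/n)+\sum_{i\notin J}I_i\le\tfrac12\eta\sqrt n+2\varepsilon .\qquad∎$$

*Trainable modules.* Suppose $\|\nabla\rho_i\|\ge2\lambda$ whenever $\rho_i(0)\le\rho_i<1-\eta$. In that range, smoothness shows that a $\lambda$-accurate supervised step of size $h_k\le1/\beta$ gains at least

$$\tfrac12h_k\big(\|\nabla\rho_i\|^2-\lambda^2\big)\ge\tfrac32h_k\lambda^2.$$

The total gain cannot exceed $2$. So the module is $(2/\lambda^2,1/\beta,\lambda,\eta)$-trainable.

For a concrete instance, let $X_i=(z_i,\xi_i)$ be two independent uniform signs, and let $u_i=z_i\cos\theta_i+\xi_i\sin\theta_i$ with $\theta_i(0)=\pi/2$. This module qualifies for every $\eta\in(0,1)$, with $\beta=G=1$ and $\lambda=\sqrt\eta/2$.

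### A.9 Theorem 7 (Direct programming can be exponentially faster)

*Proof.* Consider each part.

▷ **Part (a).** The output is false below $n/2$ true inputs and true above $n/2$. Turning an input on raises the count by one, so it never turns the output off.

Use $r=\lceil\log_2(n+1)\rceil+1$ state bits to hold a count and a parity. Let $\tau_r=\mathbb 2\multimap\cdots\multimap\mathbb 2$ have $r$ arguments. Its dimension is $2^{r+1}=O(n)$. Define

$$\mathsf{step}_i=\lambda x.\lambda k.\lambda y_1\cdots\lambda y_r.\ t_i\ :\ \mathbb 2\multimap\tau_r\multimap\tau_r .$$

Here $t_i$ is a complete tree of conditionals on $x,y_1,\dots,y_r$. Each leaf applies $k$ to the constants encoding the updated state. Every path uses each variable once, so the term is linearly typed. Let $\mathsf{out}:\tau_r$ be a similar tree that returns the answer. Then

$$e_n=\mathsf{step}_1\,x_1\,\big(\mathsf{step}_2\,x_2\,(\cdots(\mathsf{step}_n\,x_n\,\mathsf{out}))\big)\ \mathsf{ff}\cdots\mathsf{ff}.$$

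Each step has size $O(n\log n)$, and its type has dimension $O(n^2)$.

▷ **Part (b).** Let $E$ be the indicator of a tie, and let $q=\mathbb E E=\binom n{n/2}2^{-n}\ge1/\sqrt{2n}$. For $|S|=n/2$, breaking ties by the parity of $S$ gives the label

$$f_S=M+Ez_S\,d,\qquad d=(\tfrac12,-\tfrac12),$$

where $M$ is the compiled majority, with value $(\frac12,\frac12)$ on ties. Let $L_S$ and $L_M$ be the square losses against $f_S$ and $M$. The functions $z_S$ are orthonormal, which gives two counting facts at any fixed weights.

*Few sets change the gradient.* We have $\nabla L_M-\nabla L_S=\mathbb E[z_S\,E\,\nabla\langle N,d\rangle]$. If $\mathbb E\|\nabla N\|^2\le G^2$, Bessel's inequality bounds the sum of the squared norms of these differences by $G^2$. So at most $G^2/\lambda^2$ of them have norm above $\lambda$.

*Few sets have small loss.* Let $g=E\,(N_1-N_2)$. Then $L_S\ge\frac14\mathbb E(g-Ez_S)^2$. Suppose $L_S\le1/(23\sqrt n)$, which is at most $q/16$. The function $Ez_S$ has squared norm $q$, and lies within squared distance $q/4$ of $g$. So $g\ne0$, and

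$$\langle g/\|g\|,z_S\rangle^2=\langle g/\|g\|,Ez_S\rangle^2\ge\tfrac34q .$$

By Bessel's inequality, at most $4/(3q)\le2\sqrt n$ sets have such a small loss.

Now fix initial weights $\theta^0$, and let $\theta^0,\dots,\theta^K$ be exact gradient descent on $L_M$. Call $S$ *alive* at time $k$ if $\theta^0$ succeeds for $f_S$ and $\theta^0,\dots,\theta^k$ is a $\lambda$-accurate run on $L_S$.

If any set is alive at time $k$, then $\mathbb E\|\nabla N\|^2\le G^2$ at $\theta^k$. So at most $G^2/\lambda^2$ sets stop being alive at each step. A set that is alive at time $K$ has small loss at one of the $K+1$ iterates. Hence $\theta^0$ succeeds for at most $(K+1)(G^2/\lambda^2+2\sqrt n)$ sets.

Finally, $L_{\pi(S)}(Q_\pi\theta)=L_S(\theta)$. Since $Q_\pi$ is orthogonal, it carries accurate runs to accurate runs and preserves the gradient bound. It also preserves the law of $\theta^0$, so the probability of success is the same for every $S$. The expected number of sets for which $\theta^0$ succeeds is therefore at least

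$$\tfrac12\binom n{n/2}\ge\frac{2^n}{3\sqrt n}.\qquad∎$$
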